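\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\qed}{\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\hfill\qed\vspace{0.125in}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Compressed Hypothesis Testing: a Two-Thirds Moment Threshold for the Gain of Mixing under Bounded Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much linear mixing can help in identifying $k$ random variables with density $f_2$ among $n$ independent random variables whose other members have density $f_1$. For fixed $k$ and fixed distinct densities with $f_2/f_1$ bounded, separate observations have error exponent $\Theta(1/n)$. We show that the gain of mixing over this exponent has three regimes. If $f_1$ has a finite absolute moment of order $2/3$, the gain is bounded in $n$, and no moment function $o(|x|^{2/3})$ guarantees this. If $f_1$ is only assumed to have a finite moment of order $\alpha\in(0,2/3)$, the gain is $O(\log\log n)$, and some densities attain this order. Without a moment condition, the gain is $o(n)$, and any prescribed $o(n)$ rate is reached by some densities. Smoothness is not assumed in the converse bounds. These bounds also show that, under the $2/3$ moment, $\Omega(n)$ observations are necessary even for adaptive mixing. For this last statement and for the bounded gain, $f_2/f_1$ may be unbounded if the densities overlap and $f_2$ has finite variance.
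\end{abstract}

\section{Introduction}

A basic task in network monitoring and spectrum sensing is to find a few anomalous sources among many normal ones. Suppose that $k$ of $n$ independent random variables have density $f_2$, and the others have density $f_1$. If each observation reveals one random variable, the number of observations must grow at least linearly in $n$. When the densities overlap, the error exponent of non-adaptive testing is only of order $1/n$.

Xu and Lai \cite{XuLai} proposed to observe linear combinations instead, with fresh realizations of the random variables in every observation. They expressed the resulting error exponent $E$ through conditional Chernoff informations, and showed that $O(k\log(n)/E)$ observations suffice. They also gave Gaussian examples in which mixing increases $E$, and an example with a point mass in which $O(\log n)$ observations suffice. The best mixing for general random variables was left open. This leads to the question of whether, for fixed densities, the gain from mixing can grow with $n$, and how fast.

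In this paper, we answer this question in terms of the moments of $f_1$. For fixed $k$ and bounded $f_2/f_1$, the answer is the following table.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Assumption on $f_1$ & Gain in error exponent & Non-adaptive observations needed\\
\hline
$\int |x|^{2/3}f_1<\infty$ & $O(1)$ & $\Omega(n\log n)$\\
$\int |x|^{\alpha}f_1<\infty$, for a given $0<\alpha<2/3$ & $O(\log\log n)$ & $\Omega(n\log n/\log\log n)$\\
none & $o(n)$ & $\omega(\log n)$\\
\hline
\end{tabular}
\end{center}
Each row holds for every pair of densities in its class and every choice of linear mixing. Each row is also best possible over its class. Separate observations attain the first row, and we construct Gaussian mixtures for the other two. Moreover, $|x|^{2/3}$ in the first row cannot be replaced by any function of smaller order. The bounded gain follows from a general inequality, Theorem \ref{thm:main}, which also covers every pair of nondegenerate Gaussian distributions. Its constant depends on the pair, so it is consistent with the gains reported in \cite{XuLai}.

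The order $2/3$ has a simple origin. Suppose that a large value $\xi$ occurs with probability $1/s$, and we mix $s$ random variables with coefficients $1,2,\ldots,s$. The ordinary values create noise of size $s^{3/2}$. The observation therefore reveals which random variable took the large value if $\xi\gg s^{3/2}$, that is, if this value contributes much to the moment of order $2/3$. The main work is to show that no other choice of coefficients produces an unbounded gain when this moment is finite.

The closest earlier works are \cite{XuLai} and its extended version by Cho, Xu and Lai \cite{Cho}, which optimize the mixing in special Gaussian cases. Durgin et al.\ \cite{Durgin} give recovery algorithms that use several observations per realization. Ramesh, Murthy and Tyagi \cite{Ramesh} prove lower bounds for a related model with Gaussian random sensing matrices. A shift in a Gaussian mean is equivalent to noisy compressed sensing, for which the adaptive $\Omega(n)$ bound is due to Arias-Castro, Cand\`es and Davenport \cite{ACD}; see also \cite{DAC}. For equal coefficients, the maximal correlation theorem of Dembo, Kagan and Shepp \cite{DKS} bounds the total information that a sum carries about its individual terms. Compared with these works, we allow general densities and arbitrary coefficients at the same time. We know of no earlier converse in this generality, and of no earlier appearance of the order $2/3$ or the $\log\log n$ gain in this problem.

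This paper is organized as follows. Section \ref{sec:model} gives the model and reduces the problem to one quantity $G_n$. Section \ref{sec:noise} finds smooth noise inside every mixed observation. Sections \ref{sec:main} and \ref{sec:loglog} prove the converse bounds. Section \ref{sec:examples} constructs the matching examples, and Section \ref{sec:conclusion} lists open questions.

\section{Mathematical Models}
\label{sec:model}

Let $f_1\ne f_2$ be fixed probability densities on $\mathbb{R}$. Throughout, we assume that they \emph{overlap}, meaning that $\rho=\int\sqrt{f_1f_2}>0$. Otherwise, one separate sample classifies a random variable without error. We say that $f_2/f_1$ is bounded if $f_2\le Cf_1$ for some $C$, which implies overlap. Logarithms are natural. Positive constants $c,C$ may depend on $f_1,f_2$ and on the order of an assumed moment, but not on $n$, $k$ or the mixing.

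An unknown set $K\subset\{1,\ldots,n\}$ has $k$ elements, where $1\le k\le n/2$ and $n\ge4$. The random variables $X_i$ are independent, with density $f_2$ for $i\in K$ and $f_1$ otherwise. Each observation is
$$Y=\sum_{i=1}^n a_iX_i$$
for a chosen $a\in\mathbb{R}^n$ and a fresh realization of $X$. We denote its law by $P_K^a$, and write $P_0^a$ and $P_i^a$ when $K=\emptyset$ and $K=\{i\}$. A possibly randomized procedure with $m$ observations \emph{succeeds} if its error probability is at most $1/10$ for every $K$.

For a distribution of sensing vectors $A$, the error exponent in \cite{XuLai} is the smallest pairwise outer conditional Chernoff information. Its optimal value is
$$E_{n,k}=\sup_{\text{law of }A}\ \min_{K\ne K'}\ \sup_{0<\lambda<1}\Ex_A\left[-\log\int (dP_K^A)^\lambda(dP_{K'}^A)^{1-\lambda}\right].$$
This includes time-invariant mixing. By Jensen's inequality, it also bounds the inner conditional Chernoff exponent of random mixing.

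For finite measures, let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the following standard facts. The distance $H$ is a metric and obeys data processing. Its square is jointly convex and homogeneous, hence subadditive over sums and integrals of measures. In particular, we may bound it by conditioning on a variable that has the same law under both measures. For probability measures, $H^2$ is at most $2$, is at most the $\chi^2$ divergence, and is subadditive over products. Define
\begin{equation}
G_n=\sup_{a\in\mathbb{R}^n}\sum_{i=1}^nH^2(P_i^a,P_0^a).
\end{equation}
This sequence is positive and nondecreasing. The next lemma shows that it governs the testing problem. The comparison with $P_0^a$ is the standard one used in \cite{ACD,DAC}, and part (b) uses a form of sequential Hellinger subadditivity \cite{Jayram}.

\begin{lemma}\label{lem:oper}
\begin{itemize}
\item[(a)] $E_{n,k}\le CG_n/n$.
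\item[(b)] Every successful procedure, adaptive or not, has $m\ge cn/G_n$.
\item[(c)] If $f_2/f_1$ is bounded, every successful non-adaptive procedure has $m\ge cn\log(n)/G_n$.
\item[(d)] If $n'=\lfloor n/(4k)\rfloor\ge1$, then $E_{n,k}\ge G_{n'}/(4n)$, and a non-adaptive procedure succeeds with $O(kn\log(n)/G_{n'})$ observations.
\end{itemize}
\end{lemma}

\begin{proof}
For (a)--(c), fix $k-1$ anomalous indices and reveal their realizations. This leaves one anomaly among $N=n-k+1\ge\max\{3,n/2\}$ random variables.

(a) The function of $\lambda$ inside the expectation is nonnegative and concave, so it is at most twice its value at $1/2$. The affinity $1-H^2(P_i^a,P_j^a)/2$ is at least $\rho^2$ by data processing. Hence that value is at most $CH^2(P_i^a,P_j^a)$. By the triangle inequality, the average of $H^2(P_i^a,P_j^a)$ over $i\ne j$ is at most $4G_n/N$.

(b) Run the procedure with no anomaly among the $N$ variables. For a given $i$, let $r_t\ge\rho$ be the affinity of $P_i^a$ and $P_0^a$ at the $t$-th sensing vector, and let $L_t$ be their likelihood ratio at the $t$-th observation. Put $\tau_i=\sum_t\log(1/r_t)$. For every history, $\sum_i\tau_i\le CmG_n$.

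Let $\eta=1/100$, and let $Z$ be the product of $\sqrt{L_t}/r_t$ over those $t$ with $\sum_{s\le t}\log(1/r_s)\le\eta$. This condition is decided before observation $t$, so $\Ex_0Z=1$ and $\Ex_0Z^2\le e^{2\eta}$. If $Z\ge1/2$ and $\tau_i\le\eta$, then $\prod_tL_t\ge e^{-2\eta}/4$. By Chebyshev's inequality, the error probability under hypothesis $i$ is at least
$$\tfrac14e^{-2\eta}\left[1-4(e^{2\eta}-1)-P_0(\tau_i>\eta)-P_0(\text{output }i)\right].$$
If $m\le cN/G_n$ with $c$ small, the last two probabilities average over $i$ to at most $1/10$ and $1/3$. The average error probability then exceeds $1/10$.

(c) Since $P_i^a\le CP_0^a$, we have $D(P_i^a\|P_0^a)\le\chi^2(P_i^a\|P_0^a)\le CH^2(P_i^a,P_0^a)$. The mutual information between a uniform anomalous index and the data is thus at most $CmG_n/N$. By Fano's inequality \cite{Cover}, it is at least $0.9\log N-\log2\ge c\log n$.

(d) Pad $a\in\mathbb{R}^{n'}$ with zeros, and let $A$ be a uniformly random permutation of the result. Fix $i\in K\setminus K'$. It receives each of the first $n'$ coefficients with probability $1/n$. Given this, all other indices in $K\cup K'$ receive padding zeros with probability at least $1-(2k-1)/(4k)\ge1/2$. Hence
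$$\Ex_A\left[\tfrac12H^2(P_K^A,P_{K'}^A)\right]\ge\frac1{4n}\sum_{l=1}^{n'}H^2(P_l^a,P_0^a)=:e(a).$$
Taking $\lambda=1/2$ gives $E_{n,k}\ge e(a)$. With $m$ independent copies of $A$, the Bhattacharyya and union bounds show that maximum likelihood errs with probability at most $n^k\exp(-m\,e(a))$. Now optimize over $a$.
\end{proof}

For separate observations, the same proofs give (a)--(c) with $G_n$ replaced by $2$. Sampling all random variables equally often gives an exponent of at least $(2/n)\log(1/\rho)$, and succeeds with $O(n\log n)$ observations. So the best separate exponent is $\Theta(1/n)$, and the \emph{gain} of mixing is $nE_{n,k}$ up to constant factors.

\section{Extracting Smooth Noise from a Mixed Observation}
\label{sec:noise}

In this section, we show that the random variables themselves supply smooth additive noise. Splitting off a smooth component is a classical device; see, for example, \cite{Bally}. Here we need it uniformly in the coefficients, and for densities that are merely measurable.

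For some $c>0$, the set $\{\min(f_1,f_2)\ge c\}$ has positive measure. A common affine change of the $X_i$ leaves $G_n$ unchanged, and changes $1+|x|$ by a bounded factor. By the Lebesgue density theorem, we may therefore assume that this set contains a symmetric set $F\subset[-1,1]$ with $|[-1,1]\setminus F|\le1/10$. Let $\beta$ be the uniform density on $F$. Choose $\epsilon\in(0,1/3]$ with $f_1,f_2\ge3\epsilon\beta$, and write
$$f_j=\epsilon\beta+(1-\epsilon)p_j,\qquad j=1,2.$$
Then
\begin{equation}\label{eq:p}
p_1,p_2\ge2\epsilon\beta,\qquad p_2-p_1=\frac{f_2-f_1}{1-\epsilon},\qquad \frac23f_1\le(1-\epsilon)p_1\le f_1.
\end{equation}

Let $\varphi$ be the density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. A \emph{smooth noise} is a finite sum $W=\sum_lb_lZ_l$, with independent $Z_l\sim\varphi$ and $\sum_lb_l^2=1$. A \emph{noisy model} is an observation
\begin{equation}\label{eq:noisy}
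Y=W+\sum_{l=1}^Na_lX_l,\qquad 1\ge a_1\ge\cdots\ge a_N>0,
\end{equation}
with independent terms. We put $S=\sum_la_l^2$ and $R_i=\sum_{l>i}a_l^2$. We write $Q_i[u]$ for the law of (\ref{eq:noisy}) when $X_i\sim u$ and all other $X_l\sim p_1$. This is linear in $u$, and so extends to finite measures $u$.

\begin{lemma}\label{lem:reduce}
Suppose that every noisy model with $N\le n$ satisfies
$$\sum_iH^2(Q_i[p_2],Q_i[p_1])\le\Gamma(1+S).$$
Then $G_n\le C(1+\Gamma)$.
\end{lemma}

\begin{proof}
Let $U,U'\sim\beta$ be independent, and let $0<t\le1$. Choose $\lfloor1/t\rfloor\ge1/(2t)$ disjoint open intervals of length $2t$ in $[-1,1]$. At least half of them contain measure at most $2t/5$ outside $F$; call these good. Suppose that $y$ is within $t/2$ of the center of a good interval. The set of $u\in[-1/2,1/2]$ with $u\in F$ and $y-tu\in F$ has measure at least $1-1/10-2/5=1/2$. So $U+tU'$ has density at least $1/8$ at $y$.

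Let $V$ be uniform on the good centers, and let $Z\sim\varphi$ be independent of $V$. Then $V+tZ/2$ is supported on such points $y$ and has density at most $8\|\varphi\|_\infty$. Thus its law is a mixture component of the law of $U+tU'$, with weight $\epsilon'=1/(64\|\varphi\|_\infty)$. By symmetry, the same holds for $-1\le t<0$.

Now fix a sensing vector, discard its zero entries, and order it so that $|a_1|\ge|a_2|\ge\cdots$. Label each random variable \emph{common} with probability $\epsilon$. Draw it from $\beta$ in that case, and from the appropriate $p_j$ otherwise. If both members of the pair $(2l-1,2l)$ are common, generate their weighted sum from the above component with probability $\epsilon'$, using $t=a_{2l}/a_{2l-1}$. Let $J$ be the set of pairs so generated. Each pair belongs to $J$ independently with probability $\theta=\epsilon^2\epsilon'$. The labels and $J$ have the same law under every hypothesis, so we may condition on them. Put
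$$T=\sum_{l\in J}a_{2l}^2,\qquad\sigma=\sqrt T/2,\qquad S^*=\sum_i\min\{1,a_i^2/\sigma^2\},$$
where each minimum is $1$ if $\sigma=0$.

Common indices contribute zero to the conditional sum of squared distances. Indices with $|a_i|>\sigma$ contribute at most $2S^*$. If $\sigma>0$, split the remaining indices by the sign of $a_i$. For either group, $Y/\sigma$ or $-Y/\sigma$ is a noisy model with $S\le S^*$, plus an independent term that does not involve the group. By data processing, the conditional sum is at most $2S^*+2\Gamma(1+S^*)$.

It remains to bound $\Ex S^*$. Let $T_l$ be $T$ with pair $l$ omitted. The terms $i=2l$ and $i=2l+1$ of $S^*$ are each at most $8a_{2l}^2/(a_{2l}^2+T_l)$. Since $T_l$ is independent of the event $\{l\in J\}$,
$$\sum_l\Ex\frac{a_{2l}^2}{a_{2l}^2+T_l}=\frac1\theta\,\Ex\sum_{l\in J}\frac{a_{2l}^2}{T}\le\frac1\theta.$$
Hence $\Ex S^*\le1+16/\theta$.
\end{proof}

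The next lemma says that smooth noise hides a random shift of mean zero, up to the fourth moment of the shift.

\begin{lemma}\label{lem:smooth}
Let $\nu$ be the law of a smooth noise. With an absolute constant $C$, we have $H^2(\delta_t*\nu,\nu)\le Ct^2$ for all real $t$. For every finite measure $\pi$ with total mass $|\pi|$ and finite fourth moment,
\begin{equation}\label{eq:smooth}
H^2(\pi*\nu,\nu)\le C\left[(|\pi|-1)^2+\Big(\int t\,d\pi\Big)^2+\int t^4\,d\pi\right].
\end{equation}
\end{lemma}

\begin{proof}
Translating the vector $(Z_l)$ by $tb$ translates $W$ by $t$. By data processing, we may work with the density $\Phi(z)=\prod_l\varphi(z_l)$. The functions $u=\Phi^{1/2}$ and $v=\Phi^{1/4}$ are smooth. Let $\partial$ be the derivative along $b$, and put $T_1=\sum_lb_l(\log\varphi)'(z_l)$ and $T_2=\sum_lb_l^2(\log\varphi)''(z_l)$. Where $\Phi>0$,
$$\partial u=uT_1/2,\qquad\partial^2u=u(T_1^2/4+T_2/2),\qquad\partial v=vT_1/4.$$
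Under $\Phi$, the terms of $T_1$ are independent and centered, so $\Ex T_1^4\le C$. Jensen's inequality gives $\Ex T_2^2\le C$. Hence $\|\partial u\|_2$, $\|\partial^2u\|_2$ and $\|\partial v\|_4$ are bounded. The first of these bounds proves the claim about $\delta_t$.

Suppose now that $|\pi|=1$, and let $\Delta\sim\pi$. For fixed $z$, write $u_\Delta=u(z-\Delta b)$ and $e=v(z-\Delta b)-v(z)$, so that $u_\Delta=v(v+2e)+e^2$. By Minkowski's inequality and the inequality of arithmetic and geometric means,
$$\Ex u_\Delta\le\sqrt{\Ex u_\Delta^2}\le\frac{v^2+\Ex(v+2e)^2}{2}+\sqrt{\Ex e^4}\le\Ex u_\Delta+2\sqrt{\Ex e^4}.$$
Taylor's formula gives $\|\Ex u_\Delta-u\|_2\le C(|\Ex\Delta|+\Ex\Delta^2)$ and $\int\Ex e^4\,dz\le C\Ex\Delta^4$. Since $\Ex u_\Delta^2$ is the density of the shifted vector, (\ref{eq:smooth}) follows.

For general $|\pi|\ge1/2$, apply this result to $\pi/|\pi|$, and use the triangle inequality through $|\pi|\nu$. For $|\pi|<1/2$, the left side of (\ref{eq:smooth}) is at most $3/2\le6(|\pi|-1)^2$.
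\end{proof}

\section{Mixing under a Two-Thirds Moment}
\label{sec:main}

In this section, we work in the noisy model. We first give three ways to hide a change in the law of $X_i$. We then show that the cheapest of the three has a small total cost over $i$.

\subsection{Hiding One Anomalous Random Variable}

For $M\ge1$ and $\Lambda\in[1,\infty]$, let $c_i(M,\Lambda)$ be the minimum of
\begin{align*}
c_i^{(1)}&=\min\{1,a_i^2M^2\},\\
c_i^{(2)}&=\Lambda a_i^2/R_i+a_i^4M^4+a_i^2,\\
c_i^{(3)}&=\min_{1\le\ell\le\min\{i-1,N-i\}}\left[\Lambda/\ell+(a_{i-\ell}-a_{i+\ell})^4M^4\right]+a_i^2.
\end{align*}
Division by zero and an empty minimum give $\infty$. The first cost hides the change in the noise. The second imitates it by slightly changing all random variables with smaller coefficients. The third moves it to one random variable with a nearby coefficient. We write $M(x)=1+|x|$.

\begin{lemma}\label{lem:hide}
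Let $u,v\ge\epsilon\beta$ be probability densities. Let $\Lambda:\mathbb{R}\to[1,\infty]$ be measurable, with $|u-v|\le\Lambda p_1$ wherever $\Lambda<\infty$. Then
$$H^2(Q_i[u],Q_i[v])\le C\int|u(x)-v(x)|\,c_i(M(x),\Lambda(x))\,dx,$$
where $C$ depends only on $\epsilon$.
\end{lemma}

\begin{proof}
Partition $\mathbb{R}$ into three sets according to which cost is smallest, breaking ties toward the lower number. On the second and third sets, the cost is less than $1$, and so $\Lambda<\infty$.

We pass from $u$ to $\min(u,v)+\beta\int(u-v)_+$ in three steps. Each step replaces the restriction $h_0$ of $(u-v)_+$ to one of the sets by $q_0\beta$, where $q_0=\int h_0$. Three similar steps take $v$ to the same density. Every step changes $r+\epsilon\beta+h_0$ into $r+(\epsilon+q_0)\beta$, for some $r\ge0$. By subadditivity we may remove $r$, and by homogeneity we may divide by $\epsilon+q_0$. So it suffices to prove
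\begin{equation}\label{eq:step}
H^2\big(Q_i[(1-q)\beta+h],Q_i[\beta]\big)\le C\int hc_i.
\end{equation}
Here $h\ge0$ is supported on one of the three sets, $0<q=\int h\le1$, and $h\le\Lambda p_1/\epsilon$ wherever $\Lambda<\infty$.

Let $Y_0$ be the observation with $X_i\sim\beta$ and all other $X_l\sim p_1$. For $l\ne i$, we generate $X_l$ together with a mark $\chi_l\sim\mathrm{Bernoulli}(\epsilon)$, so that $X_l\sim\beta$ given $\chi_l=1$. Recall that $\beta$ has mean zero and is supported in $[-1,1]$.

\emph{First set.} By subadditivity and Lemma \ref{lem:smooth}, the left side of (\ref{eq:step}) is at most
$$C\iint h(x)\beta(z)\min\{1,a_i^2(x-z)^2\}\,dz\,dx\le C\int hc_i^{(1)}.$$

\emph{Second set.} Here $a_iM\le1$. Put $\tau=a_i^2/R_i$, and $w_l=a_ia_l/R_i$ for $l>i$. Then
$$\sum_lw_la_l=a_i,\qquad\sum_lw_l^2=\tau,\qquad w_l\le\tau.$$
If $q\tau>\epsilon$, then $\int hc_i>\epsilon$ and (\ref{eq:step}) is immediate. Otherwise, let $T$ be the law of the observation with $X_i\sim\beta$, with $X_l\sim p_1$ for $l<i$, and with $X_l\sim p_1+w_l(h-q\beta)$ for $l>i$. Subadditivity over products gives
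\begin{equation}\label{eq:tilt}
H^2(T,Q_i[\beta])\le\tau\int\frac{(h-q\beta)^2}{p_1}\le C\tau\int h\Lambda.
\end{equation}

We obtain both $Q_i[(1-q)\beta+h]$ and $T$ by modifying $Y_0$. For the former, resample $X_i$ from $h/q$ with probability $q$; this adds $\Delta$ to $Y_0$. For the latter, independently resample each marked $X_l$, $l>i$, from $h/q$ with probability $w_lq/\epsilon$; this adds $\Delta'=\sum_l\Delta_l$. With $\mu=\int xh$, the conditional means of $\Delta$ and $\Delta'$ given $(X,\chi)$ are
$$a_i(\mu-qX_i)\qquad\text{and}\qquad\sum_{l>i}\frac{\chi_l}{\epsilon}w_la_l(\mu-qX_l).$$
Both have expectation $a_i\mu$. Their variances are at most $a_i^2q$ and $\epsilon^{-1}\tau(\int a_iMh)^2\le\tau q/\epsilon$, respectively.

For $j=2,4$, both $\Ex|\Delta|^j$ and $\sum_l\Ex|\Delta_l|^j$ are at most $a_i^j\int M^jh$, because $a_l\le a_i$. The $\Delta_l$ are independent, and $(\int M^2h)^2\le\int M^4h$. So the fourth central moments of $\Delta$ and $\Delta'$ are at most $Ca_i^4\int M^4h$.

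Condition on $(X,\chi)$, and apply (\ref{eq:smooth}) to the conditional laws of $\Delta-a_i\mu$ and $\Delta'-a_i\mu$. After averaging, the laws of $Y_0+\Delta$ and $Y_0+\Delta'$ are each within squared distance $C\int hc_i^{(2)}$ of the law of $Y_0+a_i\mu$. Together with (\ref{eq:tilt}), this proves (\ref{eq:step}).

\emph{Third set.} For each $x$ in this set, let $\ell=\ell(x)$ be the least minimizer in $c_i^{(3)}$, and put $\gamma=a_{i-\ell}-a_{i+\ell}$. Then $\gamma M\le1$. For each $1\le j\le\ell$, write $a_i$ as a convex combination of $a_{i-j}$ and $a_{i+j}$, and average these combinations. This gives probability weights $w_l=w_l(x)$ on indices $l\ne i$ with $|a_l-a_i|\le\gamma$, such that
$$\sum_lw_la_l=a_i,\qquad\sum_lw_l^2\le1/\ell.$$
Let $T_x$ be the law obtained from $Y_0$ by choosing $l$ with probability $w_l(x)$ and setting $X_l=x$. Let $T=(1-q)Q_i[\beta]+\int h(x)T_x\,dx$. This law arises from multiplying the joint density of $X$ by
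$$1-q+\sum_{l\ne i}w_l(X_l)\frac{h(X_l)}{p_1(X_l)}.$$
The factor has mean $1$, and its summands are independent. Bounding $H^2$ by its variance gives
\begin{equation}\label{eq:plant}
H^2(T,Q_i[\beta])\le\int\sum_lw_l^2\,\frac{h^2}{p_1}\le\frac1\epsilon\int\frac{h\Lambda}{\ell}.
\end{equation}
By subadditivity, it remains to show that $H^2(T_x,Q_i[\delta_x])\le Cc_i^{(3)}$ for each $x$.

Let $Y_x=Y_0+a_i(x-X_i)$, which has law $Q_i[\delta_x]$. Setting $X_l=x$ in $Y_0$ gives $Y_x+\Delta_l$, where now
$$\Delta_l=(a_l-a_i)(x-X_l)+a_i(X_i-X_l).$$
The sum $Y_x+\Delta_l$ does not involve $X_l$, so it is independent of $\chi_l$. Therefore $T_x$ is the average, over $(X,\chi)$, of the conditional law of $Y_x$ convolved with the finite measure
$$\pi=\sum_l\frac{w_l\chi_l}{\epsilon}\,\delta_{\Delta_l}.$$
We have $\Ex(|\pi|-1)^2\le1/(\epsilon\ell)$. When $\chi_l=1$, we have $|\Delta_l|\le\gamma M+2a_i\le3$. Thus $\Ex\int t^4d\pi\le C(\gamma^4M^4+a_i^2)$. Finally, given $X_i$, the quantity $\int t\,d\pi$ is a sum of independent terms, with mean $a_iX_i$ and variance at most $9/(\epsilon\ell)$. Applying (\ref{eq:smooth}) conditionally, we obtain
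$$H^2(T_x,Q_i[\delta_x])\le C\left(1/\ell+\gamma^4M^4+a_i^2\right)\le Cc_i^{(3)}.$$
Together with (\ref{eq:plant}), this proves (\ref{eq:step}).
\end{proof}

\subsection{Summing over the Coefficients}

\begin{lemma}\label{lem:count}
For every noisy model, every $M\ge1$ and every $\Lambda\in[1,\infty]$,
\begin{equation}\label{eq:count}
\sum_ic_i(M,\Lambda)\le C(1+S)\min\{M^2,(\Lambda M)^{2/3}\}.
\end{equation}
Moreover, for finite $\Lambda$,
\begin{equation}\label{eq:log}
\sum_{i:\,a_iM\le1}\min\left\{a_i^2M^2,\frac{\Lambda a_i^2}{R_i}\right\}\le3\Lambda\log\left(1+\frac{SM^2}{\Lambda}\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\Lambda/M^2$. If $a_iM\le1$, then $a_i^2\le\kappa$, and so $\kappa+R_{i-1}\le3\max\{\kappa,R_i\}$. The $i$-th term in (\ref{eq:log}) is therefore at most
$$\frac{3\Lambda a_i^2}{\kappa+R_{i-1}}\le3\Lambda\int_{R_i}^{R_{i-1}}\frac{dy}{\kappa+y}.$$
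Summing proves (\ref{eq:log}).

If $\Lambda\ge M^2$, the first cost gives (\ref{eq:count}). Otherwise, set
$$r=\lceil(M^2/\Lambda)^{1/3}\rceil,\qquad s=r\Lambda,\qquad t_j=\frac{(j/r)^2}{\sqrt s}\quad(1\le j\le r).$$
Then $r\le s\le2(\Lambda M)^{2/3}$ and $M^2\le r^2s$. We show that each of three ranges of coefficients costs at most $Cs(1+S)$.

At most $sS$ coefficients exceed $t_r$, and each costs at most $1$.

If $a_i\le t_1$, then $a_iM\le1/r$ and $a_i^4M^4\le sa_i^2$. By the first two costs and (\ref{eq:log}), these indices cost at most $3\Lambda\log(1+Sr^3)+(s+1)S\le Cs(1+S)$ in total.

The other coefficients lie in the cells $(t_j,t_{j+1}]$, $1\le j<r$. Let $n_j$ be the number of indices in cell $j$, and put $\theta_j=(j/r)^4=st_j^2$. Then $\sum_j\theta_jn_j\le sS$. For an index $i$ in cell $j$, let $\ell_i$ be the smaller of the numbers of indices before it and after it in the cell. The cell has width at most $3j/(r^2\sqrt s)$, so the first and third costs give
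$$c_i\le\min\{1,\Lambda/\ell_i\}+81\theta_j+a_i^2.$$
The last two terms sum to at most $82sS$. Each value of $\ell_i$ occurs at most twice in a cell, and $\min\{1,\Lambda/\ell\}\le2\Lambda/(\Lambda+\ell)$. So the first terms in cell $j$ sum to at most
$$2+4\Lambda\log(1+n_j/\Lambda)\le2+4\Lambda\log(1/\theta_j)+4\theta_jn_j,$$
where we used $1+y\le(1+\theta_jy)/\theta_j$. Since $\sum_{j\le r}\log(r/j)\le r$, the total over the cells is at most $2r+16s+4sS$.
\end{proof}

\subsection{Error Exponent and Number of Samples}

\begin{theorem}\label{thm:main}
Let $f_1\ne f_2$ be overlapping densities. Put $M(x)=1+|x|$ and $\Lambda=1+f_2/f_1$, with $\Lambda=\infty$ where $f_1=0$. Then
\begin{equation}\label{eq:main}
G_n\le C+C\int|f_2-f_1|\,\min\left\{n,\ M^2,\ (\Lambda M)^{2/3}\right\}dx.
\end{equation}
In particular, $G_n=o(n)$ and $E_{n,k}\to0$.

Suppose further that $\int|x|^{2/3}f_1<\infty$, and that either $f_2/f_1$ is bounded or $f_2$ has finite variance. Then $G_n=O(1)$. Uniformly in $1\le k\le n/2$, we have $E_{n,k}=\Theta(1/n)$, and every successful adaptive procedure needs $\Omega(n)$ observations. In the case of bounded $f_2/f_1$, the least number of non-adaptive observations is $\Theta(n\log n)$.
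\end{theorem}

\begin{proof}
By (\ref{eq:p}), $|p_2-p_1|\le2\Lambda p_1$ wherever $\Lambda$ is finite. Apply Lemma \ref{lem:hide} to $p_1$, $p_2$ and $2\Lambda$, and sum over $i$ using (\ref{eq:count}) and $\sum_ic_i\le n$. Lemma \ref{lem:reduce} then gives (\ref{eq:main}). Dominated convergence gives $G_n/n\to0$.

If $f_2/f_1$ is bounded, the integrand in (\ref{eq:main}) is at most $Cf_1M^{2/3}$. In general, it is at most $f_2M^2$ where $f_2\ge f_1$, and at most $f_1(2M)^{2/3}$ elsewhere. So $G_n=O(1)$ under either assumption. The remaining statements follow from Lemma \ref{lem:oper} and the performance of separate observations.
\end{proof}

We note a consequence for weighted sums. Let the $X_i$ be i.i.d.\ with a density $f_1$ and $\Ex|X_1|^{2/3}<\infty$, and let $g$ be bounded and measurable. After centering and scaling $g$, we may take $f_2=(1+g)f_1$. Since $\chi^2\le CH^2$ for bounded likelihood ratios, Theorem \ref{thm:main} gives
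$$\sup_n\ \sup_{a\in\mathbb{R}^n}\ \sum_{i=1}^n\mathrm{Var}\Big(\Ex\Big[g(X_i)\,\Big|\,\sum_la_lX_l\Big]\Big)<\infty.$$
This is a counterpart, for arbitrary weights, of the bound $\mathrm{Var}\,g(X_1)$ that \cite{DKS} gives for equal weights.

\section{Mixing under a Moment of Any Positive Order}
\label{sec:loglog}

In this section, we show that the gain grows very slowly even when the moment of order $2/3$ is infinite. Moderate values of $X_i$ are hidden by Lemma \ref{lem:hide}. Large values are rare, so locating them uses up much of the entropy of the observation. The latter step is in the spirit of the entropic proof of Chang's inequality \cite{IMR}.

\begin{theorem}\label{thm:loglog}
Suppose that $f_2/f_1$ is bounded, and that $\int|x|^\alpha f_1<\infty$ for some $\alpha>0$. Then $G_n\le C\log\log n$. Uniformly in $1\le k\le n/2$, we have $E_{n,k}=O(\log\log(n)/n)$. Successful procedures need $\Omega(n/\log\log n)$ observations, and $\Omega(n\log n/\log\log n)$ if they are non-adaptive.
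\end{theorem}

\begin{proof}
We may assume $\alpha\le1$. By Lemmas \ref{lem:oper} and \ref{lem:reduce}, it suffices to bound $\sum_iH^2(Q_i[p_2],Q_i[p_1])$ by $C(1+S)\log\log n$ in a noisy model with $N\le n$. Let $a_*\le1/4$ be a small positive constant. Indices with $a_i>a_*$ contribute at most $2S/a_*^2$, so we consider only the others. Put
$$B_i=\{x:M(x)>a_i^{-1/2}\},\qquad\kappa_i=\int_{B_i}(p_2-p_1),\qquad u_i=p_1+(p_2-p_1)\one_{B_i}-\kappa_i\beta.$$
By Markov's inequality, $\int_{B_i}p_1$ and $|\kappa_i|$ are at most $Ca_i^{\alpha/2}$. For $a_*$ small, $u_i$ is thus a probability density with $u_i\ge\epsilon\beta$. We compare $u_i$ first with $p_2$, and then with $p_1$.

The support of $\beta$ lies outside $B_i$, so $|p_2-u_i|\le\Lambda p_1\one_{B_i^c}$ for a constant $\Lambda\ge1$. Outside $B_i$, we have $a_iM\le1$ and $a_i^4M^4\le a_i^2$. Lemma \ref{lem:hide} and (\ref{eq:log}) give
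\begin{equation}\label{eq:moderate}
\sum_iH^2(Q_i[p_2],Q_i[u_i])\le C\int p_1\left[\log(1+SM^2)+S\right]dx\le C(1+S).
\end{equation}

Now let all $X_l$ have density $p_1$, and put $g_i=(u_i-p_1)/p_1$. The random variable $g_i(X_i)$ has mean zero. Also, $|g_i|\le C$ on $B_i$, and $|g_i|\le Ca_i^{\alpha/2}$ elsewhere. With $\lambda_i=c\log(1/a_i)$, it follows that
$$\Ex e^{\lambda_ig_i(X_i)^2}\le Ca_i^{\alpha/2-cC^2}+\exp\left(cC^2a_i^\alpha\log(1/a_i)\right)\le2,$$
if we take first $c$ and then $a_*$ small. A centered random variable satisfying this bound has $\log\Ex e^{tg_i(X_i)}\le Ct^2/\lambda_i$ for all real $t$ \cite[Proposition 2.5.2]{Vershynin}. By the variational formula for relative entropy,
$$t\,\Ex[g_i(X_i)\mid Y]\le D(P_{X_i|Y}\|p_1)+Ct^2/\lambda_i.$$
The density of $Q_i[u_i]$ with respect to $Q_i[p_1]$ is $1+\Ex[g_i(X_i)\mid Y]$. Optimizing over $t$ for each value of $Y$ and then averaging, we get
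\begin{equation}\label{eq:rare}
H^2(Q_i[u_i],Q_i[p_1])\le\Ex\left(\Ex[g_i(X_i)\mid Y]\right)^2\le\frac{C\,I(X_i;Y)}{\log(1/a_i)}.
\end{equation}

For a set $\mathcal{I}$ of indices, let $Y_{\mathcal I}=W+\sum_{i\in\mathcal I}a_iX_i$, and let $\mathrm{Ent}$ denote differential entropy. The entropy power inequality gives $\mathrm{Ent}(W)\ge\mathrm{Ent}(\varphi)$. The maximum entropy bound gives $\mathrm{Ent}(Y_{\mathcal I})\le C+\alpha^{-1}\log\Ex|Y_{\mathcal I}|^\alpha$ \cite{Cover}, and $\Ex|Y_{\mathcal I}|^\alpha\le1+C|\mathcal I|$. By independence and data processing,
\begin{equation}\label{eq:info}
\sum_{i\in\mathcal I}I(X_i;Y)\le I(X_{\mathcal I};Y_{\mathcal I})=\mathrm{Ent}(Y_{\mathcal I})-\mathrm{Ent}(W)\le C\log(2+|\mathcal I|).
\end{equation}

Let $J=\lceil\log_2\log n\rceil$. For $0\le j<J$, let block $j$ contain the indices with $2^j\le\log(1/a_i)<2^{j+1}$. It has at most $S\exp(2^{j+2})$ members. Let block $J$ contain the indices with $\log(1/a_i)\ge2^J$. It has at most $n\le\exp(2^J)$ members. By (\ref{eq:info}), the sum of (\ref{eq:rare}) over any one block is at most $C(1+S)$. There are $J+1$ blocks, so (\ref{eq:moderate}) and the triangle inequality complete the proof.
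\end{proof}

\section{Examples of Mixed Observations with Unbounded Gain}
\label{sec:examples}

In this section, we show that the three regimes cannot be improved. Given locations $0=\xi_0<\xi_1<\xi_2<\cdots$ and weights $q_j>0$ with $q=\sum_{j\ge1}q_j\le1/4$, we take
\begin{equation}\label{eq:mix}
f_1=(1-q)\mathcal N(0,1)+\sum_{j\ge1}q_j\mathcal N(\xi_j,1),\qquad
f_2=(1-2q)\mathcal N(0,1)+\sum_{j\ge1}2q_j\mathcal N(\xi_j,1).
\end{equation}
These densities are positive and real analytic, and $2/3\le f_2/f_1\le2$. We write $X_i=V_i+\zeta_i$, where $V_i$ is the location and $\zeta_i$ is an independent standard Gaussian. Making $i$ anomalous multiplies the joint law by $1+g(V_i)$, where $g(0)=-q/(1-q)$ and $g(\xi_j)=1$ for $j\ge1$.

The first two examples use many groups of random variables. Each group writes the position of one rare value into its own digit of the same observation.

\begin{lemma}\label{lem:digits}
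Let $s_1=100$ and $s_{j+1}\ge s_j^2$ be integers. In (\ref{eq:mix}), take
$$q_j=1/s_j,\qquad b_j=\prod_{i<j}s_i^2,\qquad L_j=10\cdot2^jb_j(1+\xi_{j-1}),\qquad\xi_j=L_js_j^{3/2}.$$
Then $G_n\ge J/100$ whenever $n\ge s_1+\cdots+s_J$.
\end{lemma}

\begin{proof}
Note that $s_j\ge100^j$, so $q\le1/99$. Form groups of sizes $s_1,\ldots,s_J$. Give the $l$-th member $(j,l)$ of group $j$ the coefficient $a_{j,l}=lb_j/\xi_j$, and give unused random variables the coefficient zero. Define
$$N_j=\sum_{l=1}^{s_j}l\,\one\{V_{j,l}=\xi_j\},\qquad
Y'=\sum_{j,l}a_{j,l}\left(\zeta_{j,l}+V_{j,l}\one\{V_{j,l}<\xi_j\}\right).$$
Unless some $V_{j,l}$ exceeds $\xi_j$, we have $Y=\sum_jb_jN_j+Y'$. Under $P_0$, this exception has probability at most $\sum_j2s_j/s_{j+1}\le2/99$. Also,
$$\mathrm{Var}_0(Y')\le\sum_j\frac{s_j^3b_j^2(1+\xi_{j-1}^2)}{\xi_j^2}\le\sum_j\frac{4^{-j}}{100}\le\frac1{300}.$$
By Chebyshev's inequality, rounding $Y-\Ex_0Y'$ to the nearest integer gives $\sum_jb_jN_j$ with probability at least $1-2/99-4/300>0.96$. Since $0\le N_j<s_j^2$, this integer determines every $N_j$. Thus there are functions $\hat N_j$ of $Y$ that all equal $N_j$ with $P_0$-probability at least $0.96$.

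Fix $j$, and consider the disjoint events $\mathcal A_l=\{\hat N_j=l\}$, $1\le l\le s_j$. Exactly one member of group $j$ has location $\xi_j$ with probability $(1-1/s_j)^{s_j-1}\ge1/e$. If this happens and $\hat N_j=N_j$, then $\sum_lg(V_{j,l})\one_{\mathcal A_l}=1$. This sum is always at least $g(0)\ge-1/98$. Hence
$$\sum_l\left[P^a_{j,l}(\mathcal A_l)-P^a_0(\mathcal A_l)\right]=\Ex_0\sum_lg(V_{j,l})\one_{\mathcal A_l}\ge\frac1e-0.04-\frac1{98}>0.3.$$
Since $P^a_{j,l}\le2P^a_0$, the $l$-th difference is at most $(1+\sqrt2)\sqrt{P^a_0(\mathcal A_l)}\,H(P^a_{j,l},P^a_0)$. The Cauchy--Schwarz inequality now gives
$$\sum_lH^2(P^a_{j,l},P^a_0)\ge\left(\frac{0.3}{1+\sqrt2}\right)^2>\frac1{100}.$$
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Example 1: no weaker moment gives a bounded gain}

\begin{theorem}\label{thm:ex1}
Let $\psi\ge0$ be continuous on $[0,\infty)$, with $\psi(t)=o(t^{2/3})$ as $t\to\infty$. There are densities of the form (\ref{eq:mix}) with $\int\psi(|x|)(f_1+f_2)<\infty$, such that $nE_{n,k}\to\infty$ for every fixed $k$.
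\end{theorem}

\begin{proof}
For a standard Gaussian $\zeta$, the expectation $\Ex\psi(|\xi+\zeta|)$ is finite, and is $o(\xi^{2/3})$ as $\xi\to\infty$. In Lemma \ref{lem:digits}, we have $q_j=(L_j/\xi_j)^{2/3}$, and $L_j$ depends only on $s_1,\ldots,s_{j-1}$. So for each $j\ge2$, we can choose $s_j$ large enough that $q_j\Ex\psi(|\xi_j+\zeta|)\le2^{-j}$. The required integral is then finite. Lemma \ref{lem:digits} gives $G_n\to\infty$, and Lemma \ref{lem:oper}(d) applies.
\end{proof}

\subsection{Example 2: a gain of order $\log\log n$}

\begin{theorem}\label{thm:ex2}
For every $0<\alpha<2/3$, there are densities of the form (\ref{eq:mix}) with finite moments of order $\alpha$, such that for every fixed $k$,
$$E_{n,k}=\Theta\left(\frac{\log\log n}{n}\right),$$
and the least number of non-adaptive observations is $\Theta(n\log n/\log\log n)$. Here the implied constants may depend on $k$.
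\end{theorem}

\begin{proof}
Choose an integer $R\ge8$ with $\alpha(3/2+8/R)<1$, and take $s_{j+1}=s_j^R$ in Lemma \ref{lem:digits}. We claim that $1+\xi_j\le s_j^3$ for all $j\ge1$. This holds for $\xi_1=20000$. For $j\ge2$, we have $10\cdot2^j\le s_{j-1}$ and $b_j\le s_{j-1}^4$. The claim for $j-1$ then gives $L_j\le s_{j-1}^8$, and so
$$\xi_j\le s_j^{3/2+8/R}\le s_j^{5/2}.$$
This proves the claim, and also shows that $\sum_jq_j\xi_j^\alpha<\infty$.

Since $s_1+\cdots+s_J\le2\cdot100^{R^{J-1}}$, Lemma \ref{lem:digits} gives $G_n\ge c\log\log n$. Lemma \ref{lem:oper}(d) gives the stated performance, and Theorem \ref{thm:loglog} gives the matching converse.
\end{proof}

\subsection{Example 3: an almost linear gain without moments}

\begin{theorem}\label{thm:ex3}
Fix $k$ and a positive sequence $\eta_n\to0$. There are densities of the form (\ref{eq:mix}) such that, for all large $n$, we have $E_{n,k}\ge\eta_n$, and $O(k\log(n)/\eta_n)$ non-adaptive observations suffice.
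\end{theorem}

\begin{proof}
Take $q_j=2^{-j-2}$. Choose integers $4k\le n_1<n_2<\cdots$ such that $\eta_n\le q_{j+1}/(320k)$ for all $n>n_j$. Then choose increasing positive integers $\xi_j$ such that $2^{n_j}\xi_j$ divides $\xi_{j+1}$, and
$$2^{n_j}(1+\xi_{j-1})/\xi_j\le q_j/40.$$

For $N\le n_j$ random variables, use the coefficients $a_l=2^{l-1}/\xi_j$. Locations larger than $\xi_j$ contribute multiples of $2^{n_j}$, so
$$Y\equiv\sum_{l=1}^N2^{l-1}\one\{V_l=\xi_j\}+Y'\pmod{2^{n_j}}.$$
Here $Y'$ collects the Gaussian terms and the smaller locations, and $\Ex_0|Y'|\le q_j/40$. The event $|Y'|\ge1/2$ thus has probability at most $q_j/20$ under $P_0$, and at most $q_j/10$ when one index is anomalous.

Round $Y$ to the nearest integer and reduce it modulo $2^{n_j}$. The binary digit of weight $2^{l-1}$ equals $1$ with probability at most $1.05q_j$ under $P_0^a$, and at least $1.9q_j$ under $P_l^a$. Hence
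$$H^2(P_l^a,P_0^a)\ge(\sqrt{1.9}-\sqrt{1.05})^2q_j\ge q_j/10,$$
and $G_N\ge Nq_j/10$. For $n_{j-1}<n\le n_j$ with $j\ge2$, take $N=\lfloor n/(4k)\rfloor\ge n/(8k)$. Then $G_N/(4n)\ge q_j/(320k)\ge\eta_n$, and Lemma \ref{lem:oper}(d) completes the proof.
\end{proof}

Thus, for suitable densities with a bounded likelihood ratio, the number of non-adaptive observations exceeds $\log n$ by at most an arbitrarily slowly growing factor. By Theorem \ref{thm:main} and Lemma \ref{lem:oper}(c), this factor must tend to infinity for every such pair.

\section{Conclusion}
\label{sec:conclusion}

We have determined how far linear mixing can improve on separate observations over each moment class, for fixed densities with a bounded likelihood ratio and a fixed number of anomalies. A moment of order $2/3$ limits the gain to a constant. A moment of any smaller positive order limits it to order $\log\log n$, and without moments it is limited to $o(n)$. All three limits are sharp.

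The following questions remain open.
\begin{itemize}
\item Is the power of $\Lambda$ in (\ref{eq:main}) optimal? Our examples establish sharpness only for bounded likelihood ratios.
\item Which individual pairs of densities have a bounded gain? We have shown that the moment condition is the best possible one, but not that it is necessary for each pair.
\item Is the adaptive bound $\Omega(n/\log\log n)$ of Theorem \ref{thm:loglog} attained?
\item How large can the gain be below the threshold when $k$ grows with $n$? Our converse bounds are uniform in $k$, but our examples keep $k$ fixed.
\end{itemize}

\end{document}
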